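# Minimax Rates and Efficient Sieve M-Estimation for Entropic Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropic optimal transport value is determined by the information projection of a Gibbs reference measure onto the set of couplings. Tabri (2025) proposed a sieve estimator of this value based on the two marginals and $N$ draws from the reference measure. We determine the rates attainable in this problem. For continuous costs and arbitrary compactly supported marginals, an extrapolated sieve M-estimator with up to $N^{1-\tau}$ cells has error $O(N^{-1/2}+\epsilon^2)$, where $\epsilon$ is the $L_2$ error of the sieve. It is asymptotically normal and efficient when $\epsilon=o(N^{-1/4})$. For $s$-Hölder costs and arbitrary marginals on $[0,1]^d$, the minimax rate is exactly $N^{-1/2}+N^{-4s/(4s+d)}$ for every $s>0$. If only the potentials are $s$-Hölder, the minimax exponent is $\min\{1/2,2s/d\}$. In both cases the dual optimizer has minimax rate $N^{-s/(2s+d)}$. We also show that the original estimator can be inconsistent, and we sharpen its guarantees whenever it is consistent.

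## 1 Introduction

Entropic regularization is the standard way to make optimal transport tractable in statistics (Cuturi, 2013). Let $P_X$ and $P_Y$ be probability measures on $\mathcal X\subset\mathbb R^{d_x}$ and $\mathcal Y\subset\mathbb R^{d_y}$. Write $\Pi(P_X,P_Y)$ for their couplings, $Q=P_X\otimes P_Y$, and $H$ for relative entropy. For a cost $c$ and $\gamma>0$, the entropic optimal transport (EOT) value is
$$\mathrm{EOT}=\min_{P\in\Pi(P_X,P_Y)}\int c\,dP+\gamma^{-1}H(P\mid Q).$$
We work under the following conditions.

**Assumption 1.** (i) $\mathcal X$ and $\mathcal Y$ are compact. (ii) $c$ is continuous, and $0\le\gamma c\le b$ for a known $b>0$.

Let $a_\gamma=\int e^{-\gamma c}dQ$, and let the reference measure $R$ have $Q$-density $r=e^{-\gamma c}/a_\gamma$. The optimal coupling $P_\gamma$ is the information projection of $R$ (Csiszár, 1975), and
$$\mathrm{EOT}=\gamma^{-1}(I-\log a_\gamma),\qquad I=\min_{P\in\Pi(P_X,P_Y)}H(P\mid R).\tag{1.1}$$

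Most statistical work on EOT samples the marginals and evaluates the cost at all pairs of sampled points. Tabri (2025) introduced a different problem. The marginals and $a_\gamma$ are known, and the cost otherwise enters only through $N$ independent draws from $R$. His Theorem 1 concerns a sieve estimator of $e^{-I}$ built from $n$ moment functions with mesh $\epsilon_0$. It asserts consistency, a mean error of order $\max\{\sqrt{\log n/N},\epsilon_0\}$, and one-sided bounds by suprema of Gaussian processes. It gives no limit distribution or minimax lower bound, and rates for the dual optimizer are left open.

That theorem needs an additional hypothesis, because the estimator restricts the variation of the dual variable while Assumption 1 controls only its supremum. We identify the hypothesis and improve the rate and the inference under it. We then remove it and find the optimal rates. The construction has three ingredients:

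(a) a supremum constraint in place of the variation constraint;

(b) local polynomial sieves that are stable under arbitrary marginals;

(c) removal of the bias of the sample optimum, by extrapolation over subsamples or, at low smoothness, by a third-order expansion.

### 1.1 Summary of Contributions

1. We characterize when the original estimator is consistent. In that case its error is $O(N^{-1/2}+\epsilon_0)$, with no logarithm and no restriction on $n$, and it has a Gaussian limit if $\sqrt N\epsilon_0\to0$.

2. Under Assumption 1, we give an estimator whose bias is quadratic in the sieve error and whose leading stochastic term does not depend on the sieve. This yields efficient inference with up to $N^{1-\tau}$ cells, for any $\tau>0$. No estimator has the same guarantee with $N^{1+\tau}$ cells.

3. We find the minimax rate for $I$ over Hölder costs, the minimax exponent over Hölder potentials, and the minimax rate for the dual optimizer. The marginals need not have densities.

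### 1.2 Organization of the paper

Section 2 describes the dual problem and its approximations. Section 3 defines the estimators and states Theorems 1 and 2. Section 4 relates them to earlier work. Appendix A contains the proofs, and Appendix B three technical lemmas.

## 2 Information Projection Problem and Approximation

We write $\nu\varphi=\int\varphi\,d\nu$, and $R_N$ for the empirical measure of the sample. The norm $\|\cdot\|_p$ is that of $L_p(Q)$, and $\|\cdot\|_\infty$ is the supremum norm. A function is *additive* if it has the form $(f\oplus g)(x,y)=f(x)+g(y)$. The dual objective is
$$\Phi(z)=1+Qz-Re^z,\qquad z\text{ additive}.$$

**Proposition 2.1.** *Under Assumption 1, $dP_\gamma=e^{z_0}dR$ with $z_0=f_0\oplus g_0$ continuous and $P_Yg_0=0$. The density $p_0=e^{z_0}r$ satisfies*
$$\int p_0(x,\cdot)\,dP_Y=\int p_0(\cdot,y)\,dP_X=1\quad\text{for all }x,y.\tag{2.1}$$
*Moreover $\|z_0\|_\infty\le2b$, $0\le I\le b$, and every bounded additive $z$ satisfies*
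$$I-\Phi(z)=P_\gamma\big(e^{z-z_0}-1-(z-z_0)\big).\tag{2.2}$$

*Proof.* See Appendix A.1. ∎

These facts are standard. The leading term of our expansions is
$$\Gamma_N=1-R_Ne^{z_0},\qquad N\operatorname{Var}\Gamma_N=\sigma_\gamma^2:=Re^{2z_0}-1=\chi^2(P_\gamma\mid R).$$

We first consider the approximation of Tabri (2025). Let $\mathcal V$ consist of the functions $\pm(F_X(x')-1[x\preceq x'])$ and $\pm(F_Y(y')-1[y\preceq y'])$, where $F_X,F_Y$ are the marginal distribution functions and $\preceq$ is the coordinatewise order. Take an $\epsilon_0$-net $v_1,\dots,v_n$ of $\mathcal V$ in $L_1(R)$ and a radius $\bar\alpha$. His estimator is
$$\hat\vartheta=\min\{R_Ne^{\alpha v}:0\le\alpha\le\bar\alpha,\ v\in\operatorname{co}(v_1,\dots,v_n)\}.$$
For uniform marginals on intervals, the radius he prescribes is $\bar\alpha=\gamma\|c\|_\infty$. Let $\mathcal C$ be the $L_1(R)$-closure of $\bar\alpha\operatorname{co}(\mathcal V)$.

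**Proposition 2.2.** *Suppose Assumption 1 holds.*

1. *If $z_0-I\notin\mathcal C$, then $\liminf_N\hat\vartheta>e^{-I}$ almost surely, for every choice of nets. This occurs for uniform marginals on $[0,1]$, $c(x,y)=\sin^2(\pi mx)$ and $\bar\alpha=\gamma$, when the integer $m$ is large.*
2. *If $z_0-I\in\mathcal C$, then $\mathbb E|\log\hat\vartheta+I|\le C(N^{-1/2}+\epsilon_0)$, with $C$ depending only on $(b,\bar\alpha,d_x,d_y)$. If also $\sqrt N\epsilon_0\to0$, then $\sqrt N(-\log\hat\vartheta-I)\Rightarrow\mathcal N(0,\sigma_\gamma^2)$.*

*Proof.* See Appendix A.2. ∎

Thus Proposition 2.2 and Theorem 1 of Tabri (2025) do not hold under Assumption 1 alone. We use no result from that paper.

From now on, a *sieve* is a space $\mathcal S=\{f\oplus g:f\in\mathcal S_X,\ g\in\mathcal S_Y\}$, where $\mathcal S_X$ and $\mathcal S_Y$ are finite-dimensional spaces of bounded Borel functions containing the constants. Put
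$$n=\dim\mathcal S,\qquad M=2b+9,\qquad\mathcal K=\{z\in\mathcal S:\|z\|_\infty\le M\},\qquad\epsilon=\min_{z\in\mathcal K}\|z-z_0\|_2.$$
Let $\bar z$ maximize $\Phi$ over $\mathcal K$.

**Definition 1** (Cell sieve). Let $k\ge3$ and $\Lambda\ge1$. We call $\mathcal S_X$ a *cell space* with parameters $(k,\Lambda)$ if $\mathcal X$ is partitioned into Borel cells $E$ with $P_X(E)\ge1/k$, and $\mathcal S_X=\{f:f|_E\in V_E\text{ for all }E\}$. Here each $V_E$ is a linear space of functions on $E$ that contains the constants and satisfies
$$\sup_Ev^2\le\frac{\Lambda}{P_X(E)}\int_Ev^2\,dP_X,\qquad v\in V_E.\tag{2.3}$$
A *cell sieve* is a sieve formed from two such spaces. It is *regular* if $\Lambda\le(\log k)^2$ and $\|\bar z\|_\infty\le M-1$.

Let $\|\cdot\|_{C^s}$ be the Hölder norm on a unit cube. It bounds the derivatives of order less than $s$, and the Hölder seminorm of exponent $s-\lceil s\rceil+1$ of the highest of these. For a function on a subset of the cube, we take the infimum over extensions.

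**Proposition 2.3.** *Suppose Assumption 1 holds.*

1. *Every histogram sieve, meaning a cell sieve in which each $V_E$ consists of the constants, is regular.*
2. *Let $\mathcal X,\mathcal Y\subset[0,1]^d$, let the marginals be atomless, and let $\|f_0\|_{C^s},\|g_0\|_{C^s}\le L$. For $k\ge C$ there is a regular cell sieve, constructed from $(P_X,P_Y,s,k)$ alone, with*
$$\epsilon\le C(\log k)^Ck^{-\min\{s/d,\,1/2\}},\qquad\|\bar z-z_0\|_4\le C(\log k)^Ck^{-\min\{s/d,\,1/4\}}.$$
*The constant $C$ depends only on $(b,d,s,L)$.*

*Proof.* See Appendix A.3. ∎

**Remark 2.1** (Atoms). Atomlessness is no restriction. Append an independent uniform variable to each of the two coordinates of every observation. This changes neither $I$ nor $z_0$. Cubes, polynomials and Hölder norms continue to refer to the original coordinates, and the proofs are unchanged.

## 3 Sieve M-Estimation

Put $\Phi_N(z)=1+Qz-R_Ne^z$, and define
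$$\hat I=\max_{z\in\mathcal K}\Phi_N(z),\qquad\hat z\in\arg\max_{z\in\mathcal K}\Phi_N(z),$$
with a measurable choice of $\hat z$. This is a finite-dimensional convex program.

Fix an integer $J\ge0$. After discarding a bounded number of observations, we may assume that $(J+1)!$ divides $N$. For $i=1,\dots,J+1$, split the sample into $i$ equal blocks. Compute $\hat I$ on each block with the same sieve, and let $\hat I^{(i)}$ be the average. The *extrapolated estimator* is
$$\hat I_J=\sum_{i=1}^{J+1}\lambda_i\hat I^{(i)},\qquad\lambda_i=(-1)^{i-1}\binom{J+1}{i}.$$

In the lower bounds, an *estimator* is any function of the sample, possibly randomized, that may also depend on $P_X,P_Y,\gamma,a_\gamma$ and the constants defining the model.

**Theorem 1.** *Suppose Assumption 1 holds.*

1. *For every sieve, with $C$ depending only on $b$,*
$$\mathbb E\|\hat z-z_0\|_2^2+\mathbb E|\hat I-I-\Gamma_N|\le C(n/N+\epsilon^2).$$
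*If $n/N\to0$ and $\epsilon\to0$, then $\hat I\to I$ and $\|\hat z-z_0\|_2\to0$ almost surely.*

2. *Let $\tau\in(0,1)$ and $(J+1)\tau>1/2$. There are $C,\rho>0$, depending only on $(b,\tau,J)$, such that every regular cell sieve with $k\le N^{1-\tau}$ satisfies*
$$\mathbb E|\hat I_J-I-\Gamma_N|\le C(\epsilon^2+N^{-1/2-\rho}).$$
*In particular, $\mathbb E|\hat I_J-I|\le\sigma_\gamma N^{-1/2}+C(\epsilon^2+N^{-1/2-\rho})$.*

3. *If in Part 2 also $\epsilon=o(N^{-1/4})$, then*
$$\sqrt N(\hat I_J-I)\Rightarrow\mathcal N(0,\sigma_\gamma^2),\qquad\hat\sigma^2:=R_N(e^{\hat z}-1)^2\to\sigma_\gamma^2\ \text{ in probability}.$$
*The estimator is semiparametrically efficient in the model of all reference measures with a positive continuous $Q$-density.*

4. *For every $\tau>0$ there is $\delta_0>0$ with the following property for all large $N$. For some $k\le N^{1+\tau}$ and marginals uniform on $k$ points, every estimator $T$ has $\mathbb E|T-I|\ge\delta_0$ at some cost satisfying Assumption 1. For these marginals the histogram sieve of singletons has $\epsilon=0$.*

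*Proof.* See Appendix A.4. ∎

By (1.1), the EOT value is estimated by $\gamma^{-1}(\hat I_J-\log a_\gamma)$. If $\sigma_\gamma>0$, Part 3 gives normal confidence intervals with standard error $\hat\sigma/(\gamma\sqrt N)$ and asymptotically exact coverage.

For the second result, fix $d\ge1$ and $s,b,L>0$. Consider all triples $(P_X,P_Y,c)$ satisfying Assumption 1 with $\mathcal X,\mathcal Y\subset[0,1]^d$. Define the classes of smooth costs and of smooth potentials,
$$\mathfrak C=\{\|\gamma c\|_{C^s}\le L\},\qquad\mathfrak P=\{\|f_0\|_{C^s}\le L,\ \|g_0\|_{C^s}\le L\}.$$
For a class $\mathfrak F$, let $\mathcal R_N(\mathfrak F)=\inf_T\sup_{\mathfrak F}\mathbb E|T-I|$.

**Theorem 2.** *As $N\to\infty$, with constants depending only on $(b,d,s,L)$:*

1. $\mathcal R_N(\mathfrak C)\asymp N^{-1/2}+N^{-4s/(4s+d)}$.
2. $\mathcal R_N(\mathfrak P)\asymp N^{-1/2}$ *if $s>d/4$, and* $\mathcal R_N(\mathfrak P)=N^{-2s/d+o(1)}$ *if $s\le d/4$.*
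3. *Over either class, the minimax risk for $z_0$ in squared $L_2(Q)$ loss is of order $N^{-2s/(2s+d)}$, and $\hat z$ attains it.*

*If $s>d/4$, then on both classes $\hat I_J$ attains the minimax rate and satisfies Part 3 of Theorem 1, for suitable $J$ and a sieve from Proposition 2.3.*

*Proof.* See Appendix A.5. ∎

## 4 Discussion

### 4.1 Other Approaches

When the cost can be evaluated, the empirical Sinkhorn value converges at rate $N^{-1/2}$ without any smoothness (Rigollet and Stromme, 2025; González-Sanz and Hundrieser, 2023; González-Sanz, Nutz and Stromme, 2026). Leung, Okada and Wong (2026) find the minimax dependence on the regularization for power costs. In these papers the cost is known and the marginals are sampled. Their results do not cover the present problem, and our lower bounds do not apply to procedures that evaluate $c$.

With a histogram sieve, our program is the dual of raking a contingency table. Bickel, Ritov and Wellner (1991) and Albertus and Berthet (2019) treat samples whose law already has the prescribed marginals, so that $I=0$. Duan, Lyu and Powell (2026) prove stability of the projection with respect to the reference measure. They also obtain uniform concentration of the potentials of random $k\times k$ tables whose total mass exceeds $k^{3/2}$, up to logarithms. In our sampling model, Lemma B.2 gives uniform concentration once $N\ge k^{1+\tau}$, for any $\tau>0$.

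### 4.2 Theorem 1

Part 1 uses the usual localization argument for sieves (Shen and Wong, 1994). Together with Part 3 of Theorem 2, it answers Tabri's question about rates for the dual variable, for the modified estimator.

The extrapolation is a generalized jackknife (Quenouille, 1949; Schucany, Gray and Owen, 1971). Versions of it are used for panels by Dhaene and Jochmans (2015) and for covariance functionals by Koltchinskii (2022). Lin et al. (2024) show that the ordinary jackknife handles general Z-estimators up to dimension about $N^{2/3}$. Part 2 reaches any power below one because the inverse Hessian of the transport dual is bounded, up to logarithms, in supremum norm.

Tabri (2025) also asks whether the exponential dependence on $\gamma$ can be removed for the quadratic cost. For regular estimators in this problem it cannot. Jensen's inequality and (1.1) give
$$1+\sigma_\gamma^2=P_\gamma e^{z_0}\ge e^I\ge a_\gamma e^{\gamma\,\mathrm{OT}},$$
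where $\mathrm{OT}$ is the unregularized value. His numerical example has uniform marginals on $[0,1]$ and $[0,2]$ and cost $(x-y)^2/2$. There $\mathrm{OT}=1/6$ and $a_\gamma\asymp\gamma^{-1/2}$, so the efficiency bound grows exponentially in $\gamma$.

### 4.3 Theorem 2

The rate $N^{-4s/(4s+d)}$ is classical for integral functionals of a $d$-dimensional density (Bickel and Ritov, 1988; Birgé and Massart, 1995). Our lower bound in Part 1 is the classical argument, in the discrete form of Paninski (2008). The use of quadratic and cubic corrections comes from Laurent (1996) and Kerkyacharian and Picard (1996). Here, however, $I$ is an implicit, nonlocal functional of a function of $2d$ variables, and the marginals may be singular. The theorem shows that only $d$ enters the rate. For example, Lipschitz costs admit the rate $N^{-1/2}$ exactly when $d\le4$.

Part 2 shows that roughness of the cost does not affect the rate above the threshold $d/4$, and changes the exponent below it. This parallels the role of the design density in Robins et al. (2008), Liu et al. (2017) and Aronow and Lopatto (2026). Our lower bound matches the probabilities of all small collision patterns, an idea from distribution testing (Valiant, 2011). Here the patterns are bipartite graphs.

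### 4.4 Open Directions

We do not determine the factor $N^{o(1)}$ in Part 2 of Theorem 2, or the optimal dependence of the constants on $b$. The estimator $\hat I_J$ requires only $(J+1)(J+2)/2$ convex programs. The estimator used for $\mathfrak C$ when $s\le d/4$ involves a minimum-distance step, and we make no claim about its computational cost.

## References

Albertus, M. and P. Berthet (2019). Auxiliary information: the raking-ratio empirical process. *Electron. J. Stat.* 13.

Aronow, P. M. and P. Lopatto (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bickel, P. J. and Y. Ritov (1988). Estimating integrated squared density derivatives. *Sankhyā A* 50.

Bickel, P. J., Y. Ritov and J. A. Wellner (1991). Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. *Ann. Statist.* 19.

Birgé, L. and P. Massart (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23.

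Boucheron, S., G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Csiszár, I. (1975). $I$-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3.

Cuturi, M. (2013). Sinkhorn distances: lightspeed computation of optimal transport. *NeurIPS* 26.

Dhaene, G. and K. Jochmans (2015). Split-panel jackknife estimation of fixed-effect models. *Rev. Econ. Stud.* 82.

Duan, D., H. Lyu and W. Powell (2026). Scaling limit of Sinkhorn-rescaled random matrices via stability of static Schrödinger bridges. arXiv:2604.23461.

Dunagan, J. and S. Vempala (2004). Optimal outlier removal in high-dimensional spaces. *J. Comput. System Sci.* 68.

González-Sanz, A. and S. Hundrieser (2023). Weak limits for empirical entropic optimal transport: beyond smooth costs. arXiv:2305.09745.

González-Sanz, A., M. Nutz and A. J. Stromme (2026). Finite-sample bounds for regularized optimal transport. arXiv:2606.25947.

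Kerkyacharian, G. and D. Picard (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* 24.

Koltchinskii, V. (2022). Estimation of smooth functionals of covariance operators: jackknife bias reduction and bounds in terms of effective rank. arXiv:2205.10280.

Laurent, B. (1996). Efficient estimation of integral functionals of a density. *Ann. Statist.* 24.

Leung, P. K., R. Okada and S. L.-H. Wong (2026). Minimax estimation in entropic optimal transport. arXiv:2612.36049.

Lin, L., F. Su, W. Mou, P. Ding and M. J. Wainwright (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Liu, L., R. Mukherjee, W. K. Newey and J. M. Robins (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Nutz, M. (2022). *Introduction to Entropic Optimal Transport*. Lecture notes, Columbia University.

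Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory* 54.

Quenouille, M. H. (1949). Approximate tests of correlation in time-series. *J. Roy. Statist. Soc. B* 11.

Rigollet, P. and A. J. Stromme (2025). On the sample complexity of entropic optimal transport. *Ann. Statist.* 53.

Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Schucany, W. R., H. L. Gray and D. B. Owen (1971). On bias reduction in estimation. *J. Amer. Statist. Assoc.* 66.

Shen, X. and W. H. Wong (1994). Convergence rate of sieve estimates. *Ann. Statist.* 22.

Tabri, R. V. (2025). A sieve M-estimator for entropic optimal transport. arXiv:2512.21981.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.

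Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Valiant, P. (2011). Testing symmetric properties of distributions. *SIAM J. Comput.* 40.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

## Appendix A: Proofs of Results

Constants $C$ depend only on the parameters listed in the statement being proved. We write $A\lessapprox B$ for $A\le C(\log N)^CB$, with $\log k$ in place of $\log N$ when no sample is involved. Put $\beta=s/d$. All estimators below are bounded, so we may assume that $N$ is large.

Unless stated otherwise, an additive function is written $v=v_1\oplus v_2$ with $P_Yv_2=0$. Then $\|v\|_2^2=\|v_1\|_2^2+\|v_2\|_2^2$ and $\|v_i\|_p\le2\|v\|_p$.

Besides symmetrization and contraction, we use three inequalities (Tropp, 2015; Boucheron, Lugosi and Massart, 2013).

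- *Bernstein.* Let $A_i$ be i.i.d. symmetric $n\times n$ matrices with $\|A_i\|\le B$ and $\|\mathbb EA_i^2\|\le V$. With probability at least $1-2ne^{-x}$, their average is within $C(\sqrt{Vx/N}+Bx/N)$ of its mean in operator norm.
- *Talagrand.* Let $S=\sup_\varphi|(R_N-R)\varphi|$, over a separable class bounded by $B$ with variances at most $V$. With probability at least $1-e^{-x}$, $S\le2\mathbb ES+C(\sqrt{Vx/N}+Bx/N)$.
- *Efron–Stein.* If $F^{(i)}$ is the statistic $F$ with observation $i$ redrawn, then $\operatorname{Var}F\le\frac12\sum_i\mathbb E(F-F^{(i)})^2$.

### A.1 Proposition 2.1

We have $e^{-b}\le r\le e^b$ and $\sup r/\inf r\le e^b$. Hence $R$ is equivalent to $Q$, and $0\le I\le H(Q\mid R)\le b$. Under these conditions the projection has an $R$-density of the form $e^{f_0\oplus g_0}$ (Nutz, 2022, Theorem 2.1).

The marginal constraints give $f_0(x)=-\log\int e^{g_0}r(x,\cdot)\,dP_Y$ almost everywhere, and the analogous formula for $g_0$. We use these formulas to define both functions everywhere. They are then continuous, have oscillation at most $b$, and satisfy (2.1). Since $Re^{z_0}=1$, we get $\|z_0\|_\infty\le2b$. Finally, (2.2) follows from $I=P_\gamma z_0$, $Qz=P_\gamma z$ and $Re^z=P_\gamma e^{z-z_0}$. ∎

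In particular, on uniformly bounded sets of additive functions,
$$I-\Phi(z)\asymp\|z-z_0\|_2^2.\tag{A.1}$$

### A.2 Proposition 2.2

Let $\mathcal C_0=\bar\alpha\operatorname{co}(\mathcal V)$. It contains every feasible point, because $\mathcal V$ is symmetric. Each $z\in\mathcal C_0$ has $Qz=0$, so (A.1) at $z+I$ gives
$$Re^z-e^{-I}\asymp\|z-(z_0-I)\|_2^2.\tag{A.2}$$
Put $U_N=\sup_{\mathcal C_0}|(R_N-R)e^z|$. Rademacher averages are unchanged by taking convex hulls, and orthants form a VC class. Symmetrization and contraction therefore give $\mathbb EU_N\le CN^{-1/2}$. By the bounded differences inequality, $U_N\to0$ almost surely.

**Part 1.** If $z_0-I\notin\mathcal C$, then (A.2) gives $\liminf\hat\vartheta\ge\inf_{\mathcal C_0}Re^z>e^{-I}$.

In the example, $r$ depends only on $x$ and has period $1/m$. Thus $|Rv|\le1/m$ on $\mathcal V$, and Jensen's inequality gives $Re^z\ge e^{-\gamma/m}$ on $\mathcal C_0$. On the other hand $P_\gamma=Q$, and $I=-Q\log r$ is positive and independent of $m$. By (A.2), $z_0-I\notin\mathcal C$ once $m>\gamma/I$.

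**Part 2.** There is a feasible $z'$ within $2\bar\alpha\epsilon_0$ of $z_0-I$ in $L_1(R)$. If $\check z$ is the sample minimizer, then
$$(R_N-R)e^{\check z}\le\hat\vartheta-e^{-I}\le(R_N-R)e^{z'}+C\epsilon_0.$$
Since $\hat\vartheta\ge e^{-\bar\alpha}$, the mean bound follows.

Also $Re^{\check z}-e^{-I}\le2U_N+C\epsilon_0$. By (A.2), $\check z$ and $z'$ converge to $z_0-I$ in $L_2$, in probability. The class $\{e^z:z\in\mathcal C_0\}$ is Donsker, since convex hulls and Lipschitz images of bounded Donsker classes are Donsker (van der Vaart and Wellner, 1996, Theorems 2.10.3 and 2.10.6). Asymptotic equicontinuity now gives $\hat\vartheta=e^{-I}(1-\Gamma_N)+o_P(N^{-1/2})$. Take logarithms. ∎

### A.3 Proposition 2.3

By (2.2) and $e^t-1-t\ge|t|-1$, the function $\Phi$ has a maximizer $z^*=f^*\oplus g^*$ over all of $\mathcal S$. It satisfies $Re^{z^*}=1$. Put $w(x)=\int e^{g^*}r(x,\cdot)\,dP_Y$, so that $\log w$ has oscillation at most $b$.

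On each cell $E$, $f^*$ minimizes $\int_E(we^f-f)\,dP_X$ over $V_E$. If $V_E$ consists of the constants, then $e^{-f^*}$ is the average of $w$ on $E$. For regularity it therefore suffices to show that
$$|f^*+\log w|\le2\quad\text{on all other cells},\tag{A.3}$$
together with the analogous bound for $g^*$. Indeed, $f^*$ and $g^*$ then have oscillation at most $b+4$. Hence $\|z^*\|_\infty\le2b+8$ and $\bar z=z^*$. This proves Part 1.

For Part 2, apply Lemma B.1 to both marginals. By Taylor's theorem, for every $f$ there is $v\in\mathcal S_X$ with
$$|f-v|\le C\|f\|_{C^s}(h^s+1/k)\quad\text{pointwise}.\tag{A.4}$$
On the exceptional cell $E_0$ we take $v$ equal to a value of $f$. The approximants of $f_0$ and $g_0$ then take values within $o(1)$ of the ranges of these functions, so their sum lies in $\mathcal K$. Lemma B.1(c) gives the bound on $\epsilon$.

Next, $H(P_\gamma\mid e^{z^*}R)=I-\Phi(z^*)\le C\epsilon^2$. Pinsker's inequality gives $Q|e^{z^*-z_0}-1|\le C\epsilon$. Normalize $f^*$ by $P_Xe^{f^*-f_0}=1$. Integrating out $x$ gives $P_Y|e^{g^*-g_0}-1|\le C\epsilon$, and the triangle inequality then gives $P_X|e^{f^*-f_0}-1|\le C\epsilon$. By (2.1),
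$$w(x)e^{f_0(x)}=\int e^{g^*-g_0}p_0(x,\cdot)\,dP_Y=1+O(\epsilon)\quad\text{uniformly in }x.$$

Fix a cell $E\ne E_0$. By (A.4), some $v\in V_E$ has $|v+\log w|\le\kappa:=C(h^s+1/k+\epsilon)$. Note that $\sqrt\Lambda\,\kappa\to0$, uniformly over such cells.

Let $u\in V_E$ have $\sup_E|u|\le1$ and root mean square $t$ on $E$. Replacing $v$ by $v+u$ increases the cell average of $we^v-v$ by at least $t^2/C-C\kappa t$. This is positive at $t=C'\kappa$ for a suitable $C'$. By (2.3), every $u$ with this root mean square has $\sup_E|u|\le1$. Convexity and (2.3) then give $\sup_E|f^*-v|\le C'\sqrt\Lambda\,\kappa$, which proves (A.3).

The same estimate shows that $|f^*-f_0|\le C\sqrt\Lambda(h^s+1/k+\epsilon)$. This also holds on $E_0$, where $h=1$. The argument for $g^*$ is identical, and Lemma B.1(c) gives the $L_4$ bound. ∎

### A.4 Proof of Theorem 1

Put $\Delta=\hat I-\Phi_N(\bar z)$, so that $0\le\Delta\le C$. By (A.1), $I-\Phi(\bar z)\le C\epsilon^2$ and $\|\bar z-z_0\|_2\le C\epsilon$. Since $\Phi_N(\bar z)=\Phi(\bar z)-(R_N-R)e^{\bar z}$,
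$$\mathbb E|\Phi_N(\bar z)-I-\Gamma_N|\le C(\epsilon^2+\epsilon N^{-1/2})\le C(\epsilon^2+1/N).\tag{A.5}$$

**Part 1.** Optimality of $\bar z$ gives $\Phi(\bar z)-\Phi(z)\ge\kappa\|z-\bar z\|_2^2$ on $\mathcal K$, with $\kappa=e^{-M-b}/2$. Let
$$S_t=\sup\{|(R_N-R)(e^z-e^{\bar z})|:z\in\mathcal K,\ \|z-\bar z\|_2\le t\}.$$
Symmetrization, contraction and Cauchy–Schwarz in an orthonormal basis give $\mathbb ES_t\le Ct\sqrt{n/N}$. Take $t^2=C'(n+x)/N$ with $C'$ large. By Talagrand's inequality, $S_t<\kappa t^2$ with probability at least $1-e^{-x}$.

On that event, $\Phi_N(z)<\Phi_N(\bar z)$ for all $z\in\mathcal K$ with $\|z-\bar z\|_2=t$. Concavity gives $\|\hat z-\bar z\|_2\le t$, and hence $\Delta\le S_t\le\kappa t^2$. Integrating in $x$ and using (A.5) proves the mean bound. For almost sure convergence, take $x=2\log N$, apply Hoeffding's inequality to $R_Ne^{\bar z}$, and use Borel–Cantelli.

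**Part 2.** Choose $\tau'<\tau$ with $(J+1)\tau'>1/2$, and put $N_1=\lceil N^{1-\tau'}\rceil$. Every sample size $N'\ge N_1$ satisfies $k\le(N')^{(1-\tau)/(1-\tau')}$. Lemma B.2 therefore gives a single polynomial $q(t)=\sum_{j\ge1}q_jt^j$, of bounded degree, with
$$|\mathbb E\Delta_{N'}-q(1/N')|\le C/N'\quad\text{for all }N'\ge N_1.$$
Here $\Delta_{N'}$ denotes $\Delta$ at sample size $N'$. Since $\Delta_{N'}$ is bounded, the polynomial $t\mapsto q(t/N_1)$ is bounded at $t=1,1/2,1/3,\dots$. Lagrange interpolation gives $|q_j|\le CN_1^j$.

The weights satisfy $\sum_i\lambda_i=1$ and $\sum_i\lambda_ii^j=0$ for $1\le j\le J$. Also, the block average of the objective at $\bar z$ is $\Phi_N(\bar z)$. Hence
$$\big|\mathbb E[\hat I_J-\Phi_N(\bar z)]\big|\le\Big|\sum_i\lambda_iq(i/N)\Big|+\frac CN\le C\Big(\frac{N_1}N\Big)^{J+1}+\frac CN.$$
The variable $\hat I_J-\Phi_N(\bar z)$ is a fixed linear combination of block versions of $\Delta$. By Lemma B.2, its variance is $\lessapprox N^{-1-\tau}$. Together with (A.5), this proves Part 2.

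**Part 3.** The limit law follows from Part 2. By Lemma B.2, $\|\hat z-\bar z\|_\infty\to0$ in probability. Since also $\|\bar z-z_0\|_2\to0$, the variance estimator is consistent.

For efficiency, let $R_t=(1+tv)R$ with $v$ continuous and $Rv=0$. Using $z_0$ in the dual problem and $P_\gamma$ in the primal problem gives
$$I-tP_\gamma v\le I(R_t)\le I-P_\gamma\log(1+tv).$$
The derivative at $t=0$ is thus $R[(1-e^{z_0})v]$. These scores are dense among the centered functions in $L_2(R)$, so $1-e^{z_0}$ is the efficient influence function. An estimator that is asymptotically linear with this influence function is efficient (van der Vaart, 1998, Lemma 25.23).

**Part 4.** Apply Lemma B.3 with $\ell>2/\tau$, $k=\lceil N^{1+2/\ell}\rceil$ and $t=t_0$. ∎

### A.5 Proof of Theorem 2

**Lower bounds.** A function bounded by $t$ on a regular grid of $k$ points in $[0,1]^d$ has $C^s$ norm at most $Ctk^\beta$, as one sees by extending it with disjoint bumps.

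Let $P_X$ be uniform on such a grid, with $k$ even, and let $\mathcal Y$ be a single point. Group the grid points in pairs. Given signs $\xi_i$, let $r_\xi=1\pm t\xi_i$ on pair $i$, and put $\gamma c=\min\{b,L\}/2-\log r_\xi$. If $t=c_1k^{-\beta}$ with $c_1$ small, these models and the model $r=1$ lie in both classes and share the same $a_\gamma$. They have $z_0=-\log r_\xi$ and $I=-\frac12\log(1-t^2)$.

For independent uniform sign vectors $\xi,\xi'$,
$$\mathbb E[Q(r_\xi r_{\xi'})^N]\le\cosh(2Nt^2/k)^{k/2}\le e^{N^2t^4/k}.$$
Take $k\asymp N^{2/(1+4\beta)}$. The mixture then has bounded $\chi^2$-divergence from the model $r=1$, where $I=0$. Le Cam's method (Tsybakov, 2009, Chapter 2) gives a risk of order at least $t^2\asymp N^{-4\beta/(1+4\beta)}$.

With a single pair of points, compare $t_1$ and $t_1+N^{-1/2}$ for a small fixed $t_1>0$. This gives the lower bound $N^{-1/2}$.

With $k\asymp N^{1/(1+2\beta)}$, models that differ in one sign have $N$-sample relative entropy $O(Nt^2/k)=O(1)$. Their optimizers are at squared distance of order $t^2/k$. Assouad's lemma gives the lower bound $t^2\asymp N^{-2\beta/(1+2\beta)}$ of Part 3.

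Finally, let $\beta\le1/4$. Apply Lemma B.3 on two grids with $k\asymp N^{1+2/\ell}$ and $t=c_1k^{-\beta}$. Its models lie in $\mathfrak P$ for small $c_1$. Hence $\mathcal R_N(\mathfrak P)\ge C_\ell^{-1}N^{-2\beta(1+2/\ell)}$ for every $\ell$ and all large $N$.

**Upper bounds from Theorem 1.** The formulas for $f_0,g_0$ in Appendix A.1 show that $\mathfrak C$ is contained in $\mathfrak P$ with a larger $L$.

Piecewise polynomials of degree less than $s$ on a uniform grid give $\epsilon\le Cn^{-\beta}$ for any marginals. Part 1 of Theorem 1 with $n\asymp N^{1/(1+2\beta)}$ proves Part 3.

The sieve of Proposition 2.3 with $k=N^{1-\tau}$ has $\epsilon^2\lessapprox N^{-(1-\tau)\min\{2\beta,1\}}$. If $\beta>1/4$, this is $o(N^{-1/2})$ for small $\tau$. If $\beta\le1/4$, we may take $\tau$ arbitrarily small. Parts 2 and 3 of Theorem 1 now prove every remaining claim except the upper bound for $\mathfrak C$ when $\beta\le1/4$.

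**Upper bound for $\mathfrak C$ when $\beta\le1/4$.** Put
$$k_0=N^{1/(1+2\beta)},\qquad\delta=k_0^{-\beta}=\sqrt{k_0/N},\qquad n=N^{2/(1+4\beta)},\qquad k_1=\sqrt{nk_0}.$$
The target rate is $n^{-2\beta}=\sqrt n/N\ge N^{-1/2}$. The ratio $k_0^2/n$ is a positive power of $N$. Therefore
$$\delta^4=k_0^{-4\beta}\quad\text{and}\quad\delta k_1^{-2\beta}=(nk_0^2)^{-\beta}\quad\text{are smaller than }n^{-2\beta}\text{ by a power of }N.\tag{A.6}$$
Split the sample into four equal parts. Call a function *smooth* if its $C^s$ norm is at most $C$.

For a function $w(x,y)$, let $w_X=\int w\,dP_Y$ and $w_Y=\int w\,dP_X$. Define
$$\|w\|_{\rm op}=\sup_{\|f\|_2,\|g\|_2\le1}\int w(x,y)f(x)g(y)\,dQ,\qquad[w]=\|w\|_{\rm op}+\|w_X\|_4+\|w_Y\|_4.$$
Expanding the products and using Hölder's inequality gives, for additive $u$ and $v$,
$$|Q(wuv)|\le C[w]\,\|u\|_4\|v\|_2,\qquad|Q(wu^3)|\le C[w]\,\|u\|_4^3.\tag{A.7}$$

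*Step 1: a pilot model.* On the first part of the sample, use the sieve of Proposition 2.3 with $k=k_0$. That proposition and Lemma B.2 give $\|\hat z-z_0\|_4\lessapprox\delta$ with probability $1-O(N^{-2})$.

Let $\hat r$ be the projection estimator of $r$ on $\mathcal S_X\otimes\mathcal S_Y$. Bernstein's inequality, as in (B.3), gives $\|\hat r-\mathbb E\hat r\|_{\rm op}\lessapprox\delta$ with the same probability. Applying (A.4) in each variable gives $\|\mathbb E\hat r-r\|_{\rm op}\le\|\mathbb E\hat r-r\|_2\lessapprox\delta$.

Among models in $\mathfrak C$ with the given marginals, choose one whose optimizer $\tilde z$ and reference density $\tilde r$ minimize $\|\tilde z-\hat z\|_4+\|\tilde r-\hat r\|_{\rm op}$ to within $\delta$. The choice can be made measurably from a countable dense family. With probability $1-O(N^{-2})$,
$$\|\tilde z-z_0\|_4+\|\tilde r-r\|_{\rm op}\lessapprox\delta.$$
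We condition on such a pilot. The final estimator is clipped to $[0,b]$, so the exceptional event is negligible.

Let $\tilde P$ be the coupling with density $\tilde p=e^{\tilde z}\tilde r$, and put $w=e^{\tilde z}(r-\tilde r)$. Both $\tilde p$ and $w$ are smooth, and $\tilde p\asymp1$. By (2.1), $w_X=\int(e^{\tilde z-z_0}-1)p_0\,dP_Y$, and similarly for $w_Y$. Since $e^{\tilde z}$ is a product of bounded functions of $x$ and of $y$, it follows that $[w]\lessapprox\delta$.

*Step 2: an expansion.* Let $\mathsf P$ be the orthogonal projection in $L_2(\tilde P)$ onto the closed subspace of additive functions. Put $u=\mathsf P(w/\tilde p)$. Then
$$\tilde P(u\varphi)=Q(w\,\mathsf P\varphi)\quad\text{for all }\varphi\in L_2.\tag{A.8}$$
Taking $\varphi=u$ gives $\|u\|_2\le C[w]$. Taking functions of $x$ gives $u_1=w_X-\int u_2\tilde p\,dP_Y$, and symmetrically for $u_2$. Hence $u_1,u_2$ are smooth and $\|u\|_4\lessapprox\delta$.

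By (A.8), the derivative of $\Phi$ at $\tilde z-u$ in an additive direction $v$ is
$$Q(wuv)-Q[(e^{-u}-1+u)(\tilde p+w)v].$$
By (A.7), its absolute value is $\lessapprox\delta^2\|v\|_2$. Strong concavity on bounded sets gives $0\le I-\Phi(\tilde z-u)\lessapprox\delta^4$.

Now expand $e^{-u}$ to third order in $\Phi(\tilde z-u)=1+Q(\tilde z-u)-Q[e^{-u}(\tilde p+w)]$. Use $\tilde Pu=Qu$, $Q(wu)=\tilde Pu^2$ and (A.7). The result is
$$\Big|I-\Phi(\tilde z)-\tfrac12\tilde Pu^2-Q(\psi u^2)\Big|\lessapprox\delta^4,\qquad\psi=\tfrac16u\tilde p-\tfrac12w.\tag{A.9}$$
Here $\psi$ is smooth and $[\psi]\lessapprox\delta$. It remains to estimate the three terms.

*Step 3: linear estimators.* Let $R^{(1)},R^{(2)},R^{(3)}$ be the empirical measures of the other three parts, and put $D_i=e^{\tilde z}R^{(i)}-\tilde P$. Then $D_i\varphi$ has mean $Q(w\varphi)$ and variance at most $C\|\varphi\|_2^2/N$. In particular, $Q\tilde z-D_11$ estimates $\Phi(\tilde z)$ with error $O(N^{-1/2})$.

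Given a sieve $\mathcal S$ with $L_2(Q)$-orthonormal basis $(\phi_j)$, define
$$\hat u^{(i)}=\sum_jD_i\big(\mathsf P(\phi_j/\tilde p)\big)\,\phi_j,\qquad i=1,2.$$
By (A.8), its mean is the $L_2(Q)$-projection $u_{\mathcal S}$ of $u$ on $\mathcal S$. Its covariance operator has norm at most $C/N$. By independence, every $\varphi$ with $|\varphi|\le C$ satisfies
$$\operatorname{Var}Q(\varphi\,\hat u^{(1)}\hat u^{(2)})\le C\big(\|u\|_2^2/N+\dim\mathcal S/N^2\big).\tag{A.10}$$
The residual is $u^\perp=u-u_{\mathcal S}=u_1^\perp\oplus u_2^\perp$, where $u_1^\perp$ and $u_2^\perp$ are the residuals of $u_1$ and $u_2$ after projection on $\mathcal S_X$ and $\mathcal S_Y$.

*Step 4: the quadratic term.* Use piecewise polynomials on a uniform grid, of dimension of order $n$, and estimate $\tilde Pu^2$ by $\tilde P(\hat u^{(1)}\hat u^{(2)})$. By (A.10), the variance is $O(n/N^2)$. By (A.8), the bias is, up to sign,
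$$\tilde Pu^2-\tilde Pu_{\mathcal S}^2=2P_X(w_Xu_1^\perp)+2P_Y(w_Yu_2^\perp)-\tilde P(u^\perp)^2.$$
By orthogonality, $w_X$ and $w_Y$ may be replaced by their residuals. All four residuals are $O(n^{-\beta})$ in $L_2$, so the bias is $O(n^{-2\beta})$.

*Step 5: the cubic term.* Now use the cell sieve of Lemma B.1 with $k=k_1$. By (A.8), $Q(\psi\varphi)=Q[w(\frac16\mathsf P\varphi-\frac12\varphi)]$ for all $\varphi$. We estimate $Q(\psi u^2)$ by
$$D_3\big(\tfrac16\mathsf P\hat\varphi-\tfrac12\hat\varphi\big),\qquad\hat\varphi=\hat u^{(1)}\hat u^{(2)}.$$
Its mean is $Q(\psi u_{\mathcal S}^2)$.

By (2.3), projection on a cell space has norm at most $\sqrt\Lambda$ on $L_4$. Hence (A.4) gives $\|u^\perp\|_4\lessapprox k_1^{-\beta}\le\delta$, and so $\|u_{\mathcal S}\|_4\lessapprox\delta$. Also $\sum_j\phi_j^2\le2\Lambda k_1$, so the pointwise variance of $\hat u^{(i)}$ is $\lessapprox k_1/N$. Therefore $\mathbb E\|\hat\varphi\|_2^2\lessapprox\delta^4+k_1^2/N^2$. Conditioning on $\hat\varphi$ and using (A.10), the variance of the estimator is
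$$\lessapprox\frac{\delta^2}N+\frac{k_1}{N^2}+\frac{k_1^2}{N^3}\le\frac{3\delta n}{N^2}.$$

The bias is, up to sign, $2Q(\psi uu^\perp)-Q(\psi(u^\perp)^2)$. By (A.7), the second term is $\lessapprox\delta k_1^{-2\beta}$ in absolute value. For the first, write
$$Q(\psi uu_1^\perp)=P_X(Fu_1^\perp),\qquad F=u_1\psi_X+\int u_2\psi\,dP_Y.$$
We claim that the $L_2$ distance from $F$ to $\mathcal S_X$ is $\lessapprox\delta k_1^{-\beta}$.

The second summand of $F$ has $C^s$ norm $\lessapprox\delta$, so (A.4) applies to it. For the first summand, let $q,q'$ be the cellwise Taylor polynomials of $u_1,\psi_X$, set to zero on $E_0$. Then
$$|u_1\psi_X-qq'|\le Ch^s(|u_1|+|\psi_X|+h^s).$$
The right side has $L_2$ norm $\lessapprox\delta k_1^{-\beta}$, by Hölder's inequality. Moreover $qq'$ has degree less than $2s$, so it is within $C/k_1\le C\delta k_1^{-\beta}$ of $\mathcal S_X$. This proves the claim.

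Since $u_1^\perp$ is orthogonal to $\mathcal S_X$, we get $|P_X(Fu_1^\perp)|\lessapprox\delta k_1^{-2\beta}$. The term with $u_2^\perp$ is symmetric.

Insert the three estimators in (A.9). By (A.6), the total mean error is $O(n^{-2\beta})=O(N^{-4s/(4s+d)})$. ∎

## Appendix B: Technical Lemmas

For a polynomial $q$, let $|q|$ be the Euclidean norm of its coefficients. The trimming step in the first lemma is a regularized form of the outlier removal of Dunagan and Vempala (2004).

**Lemma B.1** (Cell spaces for arbitrary marginals). *Let $P_X$ be atomless on $\mathcal X\subset[0,1]^d$, and let $s>0$. For $k\ge C$ there are a cell space with parameters $(k,C\log k)$ and a function $h:\mathcal X\to(0,1]$, constant on cells, such that:*

(a) *one cell $E_0$ carries only the constants, and $h=1$ there;*

(b) *every other cell $E$ lies in a cube of side $h\le C(\log k)^{-2/s}$, and every polynomial $q$ of degree at most $2s$ is within $|q|/k$ of $V_E$, uniformly on $E$;*

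(c) *$\|h^s\|_p\lessapprox k^{-\min\{\beta,1/p\}}$ for $p=2,4$.*

*Proof.* Let $\phi(x)$ be the vector of the $\nu$ monomials of degree at most $2s$. Put $\theta=k^{-3}$ and $\Lambda_0=2\nu\log(1+\nu/\theta)$.

*One cell.* Given a set $F$ of positive mass, let $\mu=P_X(\cdot\mid F)$ and $F_0=F$. Define
$$\Sigma_i=\theta\,\mathrm{Id}+\int_{F_i}\phi\phi^\top d\mu,\qquad F_{i+1}=\{x\in F_i:\phi^\top\Sigma_i^{-1}\phi\le\Lambda_0\}.$$
By concavity of $\log\det$,
$$\log\det\Sigma_i-\log\det\Sigma_{i+1}\ge\operatorname{tr}\big(\Sigma_i^{-1}(\Sigma_i-\Sigma_{i+1})\big)\ge\Lambda_0\,\mu(F_i\setminus F_{i+1}).$$
All eigenvalues lie in $[\theta,\theta+\nu]$, so the left sides sum to at most $\Lambda_0/2$. Thus $E=\bigcap_iF_i$ has $\mu(E)\ge1/2$. Passing to the limit and using Cauchy–Schwarz,
$$\sup_Eq^2\le\Lambda_0\big(\operatorname{avg}_Eq^2+\theta|q|^2\big).$$
Applied to $q^\circ=q-\operatorname{avg}_Eq$, this gives
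$$\sup_E(q^\circ)^2\le\Lambda_0\big(\operatorname{Var}_Eq+C\theta|q|^2\big).\tag{B.1}$$

Diagonalize the quadratic form $\operatorname{Var}_E$ with respect to $|\cdot|$. Let $V_E$ be spanned by the constants and the eigenvectors with eigenvalue at least $\theta$. Then (B.1) gives (2.3) with $\Lambda=C\Lambda_0$. On the span of the other eigenvectors, (B.1) gives $\sup_E|q^\circ|\le C\sqrt{\Lambda_0\theta}\,|q|\le|q|/k$. This is the approximation property in (b).

*The partition.* Put $m_0=(\log k)^{2d/s}/k$, which lies in $[4/k,1)$ for large $k$. While the unassigned mass $m$ exceeds $m_0$, let $j=\lfloor(km/2)^{1/d}\rfloor$. Some cube of side $1/j$ contains unassigned mass at least $2/k$. Choose in it an unassigned set $F$ of mass exactly $2/k$, extract a cell $E$ as above, and put $h=1/j$ on $E$.

The final remainder is $E_0$, and its mass lies in $[2/k,m_0]$. Since $h\le C(km)^{-1/d}$ on a cell created at unassigned mass $m$, we obtain (b) and $P_X(h>t)\le Ct^{-d}/k+m_0$. Integrating this tail bound gives (c). ∎

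**Lemma B.2** (Polynomial approximation of the sample optimum). *Fix $\tau\in(0,1)$, an integer $m\ge2/\tau$ and a regular cell sieve. There is a polynomial $q$, not depending on $N$, with $q(0)=0$ and degree bounded in terms of $m$, such that the following holds. If $N\ge C$, $k\le N^{1-\tau}$ and $\eta=\sqrt{k/N}$, then:*

(a) *$\|\hat z-\bar z\|_\infty\lessapprox\eta$ with probability at least $1-N^{-2}$;*

(b) *$\Delta=\hat I-\Phi_N(\bar z)$ satisfies $\operatorname{Var}\Delta\lessapprox\eta^2/N$;*

(c) *$|\mathbb E\Delta-q(1/N)|\le C/N$.*

*The constants depend only on $(b,\tau,m)$.*

*Proof.* Put $\bar P=e^{\bar z}R$, $\bar P_N=e^{\bar z}R_N$ and $D=\bar P_N-\bar P$. The $Q$-density of $\bar P$ is bounded above and below. Since $\bar z$ is interior to $\mathcal K$, $\bar Pv=Qv$ for all $v\in\mathcal S$. By (2.3), $\|v\|_\infty^2\le2\Lambda k\|v\|_2^2$ on $\mathcal S$. Also $n\le2\Lambda k$ and $\dim V_E\le\Lambda$.

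*Step 1: the inverse Hessian.* Regard the cells of both partitions as strips in $\mathcal X\times\mathcal Y$. For a signed measure $\nu$, put
$$|\nu|_*=\max_E\sup\{|\nu(v1_E)|/Q(E):v\in V_E,\ |v|\le1\}.$$
Define $G\nu\in\mathcal S$ by $\bar P(v\,G\nu)=\nu v$ for all $v\in\mathcal S$. We claim that
$$\|G\nu\|_2\le C\sup_{v\in\mathcal S,\ \|v\|_2\le1}\nu v,\qquad\|G\nu\|_\infty\le C\Lambda^{3/2}|\nu|_*.\tag{B.2}$$
The first bound follows by taking $v=G\nu$. Summing over cells with (2.3) then gives $\|G\nu\|_2\le C\sqrt\Lambda|\nu|_*$.

For the second, write $G\nu=f\oplus g$ and take $v=f1_E$ for a cell $E$ of $\mathcal X$. This gives
$$C^{-1}\int_Ef^2dP_X\le\nu(f1_E)-\bar P(f1_Eg)\le P_X(E)\sup_E|f|\,\big(|\nu|_*+C\|g\|_2\big).$$
By (2.3), $\sup_E|f|\le C\Lambda^{3/2}|\nu|_*$. The same holds for $g$, which proves (B.2).

*Step 2: a good event.* Outside an event of probability at most $N^Ce^{-(\log N)^2}$,
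$$|D|_*\lessapprox\eta,\qquad|D(uv)|\lessapprox\eta\|u\|_2\|v\|_2\quad(u,v\in\mathcal S).\tag{B.3}$$
For the first bound, apply Bernstein's inequality to $e^{\bar z}\phi1_E/Q(E)$, where $\phi$ runs over a basis of $V_E$ that is orthonormal for the cell average. Here $V\le Ck$ and $B\le C\sqrt\Lambda k$. For the second, apply it to $e^{\bar z}\phi\phi^\top$, where $\phi$ is the vector of an orthonormal basis of $\mathcal S$. Here $V,B\le C\Lambda k$.

On the good event, $\bar P_N(E)\le2Q(E)$ for all cells, and $\bar P_Nv^2\asymp\|v\|_2^2$ on $\mathcal S$. In particular, $\Phi_N$ is strongly concave on $\mathcal K$.

*Step 3: an iteration.* Let $e_m(t)=1+t+\varrho(t)$ be the Taylor polynomial of $e^t$ of degree $m$. Define $u^0=0$ and
$$u^{j+1}=u^j+G\big(\bar P-e_m(u^j)\bar P_N\big)=-G\big(D+u^jD+\varrho(u^j)\bar P_N\big),$$
where the superscripts are indices. Work on the good event. As long as $\|u^j\|_\infty\le1$, the second bound in (B.2) gives $\|u^{j+1}\|_\infty\lessapprox\eta+\|u^j\|_\infty$. Since $\eta\le N^{-\tau/2}$, induction gives $\|u^j\|_\infty\lessapprox\eta$ for $j\le m+1$.

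Consequently $|\varrho(u^j)-\varrho(u^{j-1})|\lessapprox\eta|u^j-u^{j-1}|$. The first bound in (B.2), (B.3) and Cauchy–Schwarz then give
$$\|u^{j+1}-u^j\|_2\lessapprox\eta\|u^j-u^{j-1}\|_2,\qquad\text{so}\qquad\|u^{m+1}-u^m\|_2\lessapprox\eta^{m+1}.$$

The point $z'=\bar z+u^m$ lies in $\mathcal K$. The derivative of $\Phi_N$ at $z'$ in a direction $v\in\mathcal S$ is
$$\bar P\big(v(u^{m+1}-u^m)\big)-\bar P_N\big(v(e^{u^m}-e_m(u^m))\big),$$
and its absolute value is $\lessapprox\eta^{m+1}\|v\|_2$. Strong concavity gives $\|\hat z-z'\|_2\lessapprox\eta^{m+1}$ and $0\le\hat I-\Phi_N(z')\lessapprox\eta^{2m+2}$.

Since $\eta^m\le1/N$, we get $\|\hat z-z'\|_\infty\lessapprox\sqrt k\,\eta^{m+1}\le\eta$, which proves (a). We also get
$$|\hat I-\Psi|\le C/N,\qquad\Psi:=1+Q(\bar z+u^m)-\bar P_Ne_m(u^m).\tag{B.4}$$

*Step 4: the variance.* We have $\Delta=\max_{z\in\mathcal K}\{Q(z-\bar z)-R_N(e^z-e^{\bar z})\}$. Redraw one observation, and let $\hat z'$ be the new maximizer. Then $\Delta$ changes by at most
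$$CN^{-1}\max\{\|\hat z-\bar z\|_\infty,\ \|\hat z'-\bar z\|_\infty\}.$$
Part (a) and the Efron–Stein inequality give (b).

*Step 5: the mean.* For every sample, (B.2) and $|\nu|_*\le k\|\nu\|_{TV}$ give $|\Psi|\le N^C$. The bad event is therefore negligible, and (B.4) yields $|\mathbb E\hat I-\mathbb E\Psi|\le C/N$.

By construction, $\Psi$ is a polynomial in the sample means of the functions $e^{\bar z}\phi_{i_1}\cdots\phi_{i_l}$, $l\le m+1$. Its coefficients do not depend on $N$, and its degree is bounded in terms of $m$. The expectation of a product of $j$ sample means is a polynomial in $1/N$ of degree less than $j$, whose constant term is the product of the expectations.

Hence $\mathbb E\Psi$ is a polynomial in $1/N$, and its constant term is the value of $\Psi$ at $R_N=R$. There all $u^j$ vanish and $\Psi=\Phi(\bar z)=\mathbb E\Phi_N(\bar z)$. This proves (c). ∎

**Lemma B.3** (Locally indistinguishable references). *Fix $b>0$ and an integer $\ell\ge1$. There are $t_0,C>0$ with the following property. Let $k\ge N^{1+2/\ell}$, $0<t\le t_0$ and $kt^2\to\infty$, and let both marginals be uniform on $k$ points. For large $N$, every estimator has $\mathbb E|T-I|\ge t^2/C$ at some cost with $0\le\gamma c\le b$, $a_\gamma=e^{-b/2}$ and $\|z_0\|_\infty\le Ct$.*

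*Proof.* Let $K=2\ell+2$. For $a,a'\in\mathbb Z_K$, write $a\sim a'$ if $a'-a\in\{0,1\}$. This relation joins two copies of $\mathbb Z_K$ into a cycle of length $2K$. For $i=0,1$ and a small fixed $\theta>0$, put
$$A_i=\{0,\ell+i\},\qquad\chi_i=1_{A_i}-2/K,$$
$$W(a,a')=1-\theta+\tfrac{\theta K}2\,1[a\sim a'],\qquad W_i(a,a')=W(a,a')+t\chi_i(a).$$
All row and column averages of $W$ equal one.

Give each point of $\mathcal X$ and of $\mathcal Y$ a type in $\mathbb Z_K$, so that $W_i$ becomes a function on $\mathcal X\times\mathcal Y$. Put $Z=QW_i$, $r=W_i/Z$ and $\gamma c=b/2-\log r$. For small $\theta$ and $t_0$, we have $r\le2$, $0\le\gamma c\le b$ and $a_\gamma=e^{-b/2}$.

Let $\mathbb E_*$ and $\mathbb P_*$ refer to independent uniform types. The prior $\varpi_i$ has density $Z^N/\mathbb E_*Z^N$ with respect to $\mathbb P_*$. Let $\zeta$ be the largest deviation of a type frequency from $1/K$, on either side.

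*Step 1: the values are separated.* The dual problem reduces to a problem on types, with a nondegenerate Hessian. By the implicit function theorem, $z_0$ and $I$ are smooth functions of $t$ and the type frequencies near $t=\zeta=0$. At that point $z_0=0$, and $I$ takes its minimum value $0$. Hence
$$\|z_0\|_\infty\le C(t+\zeta),\qquad|I-B_it^2|\le C(t\zeta+\zeta^2+t^3)\tag{B.5}$$
for some constants $B_i$.

To compute $B_i$, take $\zeta=0$. Let $\mathsf T$ be the operator with kernel $W$ under the uniform measure on $\mathbb Z_K$. To second order, the dual objective is
$$-t\langle\chi_i,f\rangle-\tfrac12\big(\|f\|^2+\|g\|^2+2\langle f,\mathsf Tg\rangle\big).$$
On centered functions, $\mathsf T\mathsf T^*=\theta^2\mathsf S$, where $\mathsf S$ is the random walk with steps $0,1,-1$ of probabilities $\frac12,\frac14,\frac14$. Maximizing gives $B_i=\frac12\langle\chi_i,(\mathrm{Id}-\theta^2\mathsf S)^{-1}\chi_i\rangle$. Therefore, for small $\theta$,
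$$B_0-B_1=\frac1K\sum_{j\ge0}\theta^{2j}\big(\mathsf S^j(0,\ell)-\mathsf S^j(0,\ell+1)\big)\ge\frac{\theta^{2\ell}}K\Big(4^{-\ell}-\frac{\theta^2}{1-\theta^2}\Big)>0.$$

*Step 2: the priors concentrate.* Hoeffding's inequality gives $\mathbb P_*(\zeta>x)\le4Ke^{-2kx^2}$. Since $W$ has unit row and column averages and $\chi_i$ is centered, $|Z-1|\le C(t\zeta+\zeta^2)$. As $N/k\to0$, it follows that $\mathbb E_*Z^{2N}\le Ce^{CNt^2}$. Also $\mathbb E_*Z^N\ge(\mathbb E_*Z)^N=1$. By Cauchy–Schwarz, for each fixed $\kappa>0$,
$$\varpi_i(\zeta>\kappa t)\le C\exp(CNt^2-\kappa^2kt^2)\to0.$$
Choose $\kappa$ and $t_0$ small. By (B.5), with $\varpi_i$-probability tending to one,
$$\|z_0\|_\infty\le Ct,\qquad|I-B_it^2|\le(B_0-B_1)t^2/4.\tag{B.6}$$

*Step 3: the samples are indistinguishable.* Under $\varpi_i$, the law of the sample has a $Q^{\otimes N}$-density proportional to
$$h_i=\mathbb E_*\prod_{j=1}^NW_i(x_j,y_j).$$
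View the sample as a bipartite multigraph with $N$ edges. Let $\mathcal B$ be the event that every component has at most $\ell$ edges. We claim that $h_0=h_1$ on $\mathcal B$.

Write $W_i=(1-\theta+t\chi_i(a))+\frac{\theta K}21[a\sim a']$ and expand the product. Each term factorizes over the components, including isolated vertices, of the subgraph of edges for which the indicator was chosen. The indicators force the types of such a component into an arc of length at most $\ell$ in the cycle.

The two elements of $A_i$ are at distance at least $2\ell$ in the cycle, so at most one of them occurs in that arc. The weight of the component is therefore a constant plus a sum over $a\in A_i$ of a fixed function of the set of $\mathcal X$-vertices of type $a$. By rotation invariance, its expectation does not depend on $i$. This proves the claim.

The two mixture laws thus agree conditionally on $\mathcal B$. If $\mathcal B$ fails, some $\ell+1$ observations can be ordered so that each one after the first shares a coordinate with an earlier one. Since $r\le2$, this has probability at most $N^{\ell+1}(4\ell/k)^\ell=O(1/N)$ under every model. So the total variation distance between the mixtures tends to zero.

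Compare any estimator with the threshold $(B_0+B_1)t^2/2$. Under one of the two priors it falls on the wrong side with probability at least $1/2-o(1)$. Hence, at some model satisfying (B.6), it errs by at least $(B_0-B_1)t^2/4$ with probability at least $1/2-o(1)$. ∎
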